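\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Majorization Condition for Local Stabilizability of Analytic Nonlinear Plants via MIMO Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local stabilization of a continuous-time real analytic plant, uniformly along all reference trajectories in a compact invariant set, by state feedback over parallel subchannels of fixed capacities. The references may be periodic or chaotic. The plant is assumed exponentially stabilizable over an ideal channel, and the decoder is a matrix that may depend continuously on the reference state. When the invariant set has finitely many equilibria, we show that the coding/control co-design problem is solvable if and only if two conditions hold. The total capacity must exceed the largest sum of positive Lyapunov exponents over all ergodic measures. In addition, the linearization at each equilibrium must satisfy the majorization condition known for linear plants, with at least one subchannel for each cyclic block that is not asymptotically stable. The answer is the same for AWGN, fading and digital subchannels, and almost every polynomial decoder of an explicit degree serves all feasible capacities. We also find the exact capacity region of every given analytic decoder. For a continuum of equilibria the majorization condition can fail for a topological reason: a semianalytic set of equilibria of dimension $\kappa$ costs at most the $\kappa$ best subchannels, and this is sharp.
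\end{abstract}

\begin{IEEEkeywords}
Networked stabilization, nonlinear systems, MIMO communication, coding/control co-design, majorization, Lyapunov exponents.
\end{IEEEkeywords}

\section{Introduction}
A linear plant has one list of unstable poles, and a communication system can be matched to that list. A nonlinear plant is unstable in a different way along each of its trajectories. Both the rates and the directions of divergence change, while the subchannels between the controller and the plant stay the same. What must these subchannels provide if the plant is to follow every trajectory in a given invariant set? This paper answers the local form of the question.

For linear time-invariant (LTI) plants with a single channel, the capacity must exceed the topological entropy. This holds under data rate constraints \cite{NE}, signal-to-noise ratio constraints \cite{BMF} and fading \cite{Elia}. With several inputs, the same total suffices if it can be divided freely among the channels \cite{QGC,XX}. Chen, Wang and Qiu \cite{CWQ} considered fixed subchannel capacities and placed an encoder and a decoder around the subchannels. They proved that a continuous-time LTI plant can then be stabilized if and only if the capacities are strictly weakly majorized from above by the entropies of its cyclic subsystems. Discrete-time versions for LTI sources were studied in \cite{Han} and recently in \cite{Jin}, where the cyclic case is settled by two coupled majorization relations. Rate regions for linear plants with several digital links are given in \cite{MS}.

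Much less is known for nonlinear plants. At a single equilibrium and with one digital channel, the linearization decides \cite{NEMM}. On an invariant set, the rate of one digital channel needed for regular state estimation is the restoration entropy \cite{MP16,MP19,Kawan}. Trade-offs between the rates of several digital channels are studied for set invariance in \cite{KD}. For fading channels, necessary conditions in terms of Lyapunov exponents are obtained in discrete time in \cite{DV,VE}, and \cite{DV} proves sufficiency when the input matrix is invertible. These works do not determine which vectors of subchannel capacities suffice under coding/control co-design.

We prove three results. All concern local stabilization by state feedback of an analytic plant that is exponentially stabilizable over an ideal channel.
\begin{enumerate}
\item For a given analytic decoder, stabilization is possible if and only if each group of subchannels has more capacity than the volume growth that the other subchannels cannot influence (Theorem \ref{thm:given}). The region is the same for AWGN, fading and digital subchannels.
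\item If the decoder is free and there are finitely many equilibria, the feasible capacities are described by one majorization relation and a lower bound on the number of subchannels (Theorem \ref{thm:main}). All nonconstant motions, however complicated, constrain only the total capacity. Only the equilibria constrain its distribution. For an LTI plant this is the condition of \cite{CWQ}.
\item A semianalytic set of equilibria of dimension $\kappa$ can make the $\kappa$ best subchannels useless, but it can do no worse (Theorem \ref{thm:cont}).
\end{enumerate}
One consequence has no LTI counterpart. With $m$ inputs, the best fixed allocation of capacity to dedicated channels can need $m$ times the total capacity that suffices with coding.

Several ideas are borrowed. The criterion in Lemma \ref{lem:key} is modeled on the subspace condition for the Brascamp--Lieb inequality \cite{BCCT}, and its necessity extends the trace and determinant arguments of \cite{CWQ,DV,VE}. The digital code uses the second moment proof of the mutual covering lemma \cite{EV}. The generic decoders are found by the dimension count familiar from embedding and generic observability theorems \cite{Takens,SYC,GK}, in which equilibria are also exceptional.

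Section II states the problem and Section III collects the tools. Section IV treats a given decoder. Sections V and VI treat co-design with finitely many equilibria and with a continuum of equilibria. Section VII gives examples and Section VIII concludes. Logarithms are natural, a prime denotes transpose, and an ergodic measure means an ergodic invariant probability measure.

\section{Problem Formulation}
Consider a reference generator and a plant,
\begin{align}
\dot\theta=s(\theta),\qquad \dot x=f(\theta,x)+G(\theta,x)u,\qquad f(\theta,0)=0,\label{plant}
\end{align}
with $\theta\in\R^d$, $x\in\R^n$ and $u\in\R^m$. The reference lies in a nonempty compact set $\Theta$ that is invariant in both directions of time, and $\theta_t$ is the trajectory through $\theta$. The map $s$ is real analytic near $\Theta$, and $f,G$ are real analytic near $\Theta\times\{0\}$. The goal is to stabilize $x=0$ for all references.

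The main example is a plant $\dot y=s(y)+G_0(y)u$ that has to follow any of its own free motions in $\Theta$, with tracking error $x=y-\theta$. An LTI plant is the case in which $\Theta$ is one point.

Put
\begin{align*}
A(\theta)=\partial_xf(\theta,0),\qquad B(\theta)=G(\theta,0),\qquad \Theta_0=\{\theta\in\Theta:s(\theta)=0\}.
\end{align*}
The points of $\Theta_0$ are called equilibria. We assume throughout that $\dot\xi=(A+BF)(\theta_t)\xi$ is exponentially stable, uniformly on $\Theta$, for some continuous $F(\theta)$.

The encoder knows $x$, and both ends know $\theta$. There are $l$ parallel subchannels with capacities $\C_1\geq\dots\geq\C_l>0$ and total capacity $\C=\sum_i\C_i$. Subchannel $i$ delivers a scalar signal $p_i$, and the decoder forms
\begin{align*}
u=R(\theta)p,\qquad R:\Theta\to\R^{m\times l}\ \text{continuous}.
\end{align*}
Write $r_i$ for the columns of $R$, and $b_i=Br_i$.

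We consider three subchannel models. In the first two, the controller and the encoder are merged into continuous row vectors $K_i(\theta)$ that are to be designed. The $w_i$ are independent standard Wiener processes, equations are in the sense of It\^o, and $\tau$ is the first time at which $|x|$ reaches a radius $\rho$. All constants below must be independent of the reference, of $x_0$, of $\delta$ and of $t\geq0$.

\emph{Fading subchannels.} The input $q_i=K_ix/\mu_i$ produces $p_i\,dt=q_i(\mu_i\,dt+\sigma_i\,dw_i)$, and $\C_i=\mu_i^2/(2\sigma_i^2)$. The plant is stabilized if, for some $\rho,c,a>0$,
\begin{align}
\E\big[e^{a(t\wedge\tau)}|x(t\wedge\tau)|^2\big]\leq c|x_0|^2\qquad\text{for }|x_0|<\rho.\label{deffad}
\end{align}

\emph{AWGN subchannels.} The noise density is $N_i$, the power limit is $P_i$, and $\C_i=P_i/(2N_i)$. We also design continuous gains $g_i(\theta)>0$. At resolution $\delta>0$,
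\begin{align*}
q_i=\frac{K_ix}{\delta g_i},\qquad p_i\,dt=\delta g_i\big(q_i\,dt+\sqrt{N_i}\,dw_i\big).
\end{align*}
The plant is stabilized if there are $\rho,c,a>0$ and $\bar P_i<P_i$ such that, for all $\delta>0$ and $|x_0|<\rho$,
\begin{align}
\E\big[|x(t)|^2;\,t<\tau\big]\leq c(e^{-at}|x_0|^2+\delta^2),\qquad \Pr\{\tau\leq t\}\leq c(|x_0|^2+\delta^2t),\label{defawgn}
\end{align}
and $\E[q_i(t)^2;\,t<\tau]\leq\bar P_i$ when $x_0=0$. Thus the error can be made arbitrarily small within the same power limits.

\emph{Digital subchannels.} A period $T$ is chosen. At times $0,T,2T,\dots$, subchannel $i$ carries one symbol from an alphabet of at most $e^{\C_iT}$ letters. The encoder is arbitrary. The signal $p_i$ is an arbitrary function of time, of the symbols received so far on subchannel $i$, of the reference, and of a known bound $\delta\geq|x_0|$. The plant is stabilized if there are $T,c,a>0$ such that, for each reference and all $\delta$ below a fixed positive number, some such code achieves
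\begin{align}
|x(t)|+|p(t)|\leq c\delta e^{-at}\qquad\text{for }|x_0|\leq\delta.\label{defdig}
\end{align}

In each model, the plant is \emph{stabilizable via MIMO communication} if it can be stabilized with some decoder $R$. We seek the capacities for which this is so.

For an ergodic measure $\pi$ on $\Theta$, let $\lambda_1(\pi),\dots,\lambda_n(\pi)$ be the Lyapunov exponents of $\dot\xi=A(\theta_t)\xi$. The \emph{entropy} of the plant is
\begin{align*}
H=\sup_\pi\sum_{j=1}^n\max\{\lambda_j(\pi),0\}.
\end{align*}
For an LTI plant it is the sum of the unstable poles. When $A$ is the Jacobian of $s$, this is the Lyapunov exponent formula for the restoration entropy \cite{MP19,Kawan}.

\section{Preliminary}
\subsection{Volume growth}
Let $\Phi(t,\theta)$ be the transition matrix of $\dot\xi=A(\theta_t)\xi$. Let $\G$ be the compact space of pairs $(\theta,U)$, where $\theta\in\Theta$ and $U$ is a nonzero subspace of $\R^n$. Given such a pair, $Z(t)$ always denotes a solution of $\dot Z=-A(\theta_t)'Z$ whose initial columns form an orthonormal basis of $U$, and $U_t$ is the range of $Z(t)$. Then $(\theta,U)\mapsto(\theta_t,U_t)$ is a flow on $\G$. With $\Pi_U$ the orthogonal projection onto $U$, put $v(\theta,U)=\tr(\Pi_UA(\theta))$. Differentiation gives
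\begin{align}
\log\det Z(t)'Z(t)=-2\int_0^tv(\theta_{t'},U_{t'})\,dt'.\label{vol}
\end{align}
So $v$ is the rate of volume growth in the quotient $\R^n/U^\perp$.

\begin{lemma}\label{lem:vol}
Let $\nu$ range over the ergodic measures on $\G$.
\begin{itemize}
\item[(a)] $H=\max\{0,\max_\nu\int v\,d\nu\}$.
\item[(b)] If $\Pi_UB(\theta)=0$ $\nu$-almost everywhere, then $\int v\,d\nu<0$.
\item[(c)] Let $\theta\in\Theta_0$, let $\mathcal W$ be $A(\theta)$-invariant, and let $\nu$ be carried by the pairs $(\theta,U)$ with $U\perp\mathcal W$. Then $\int v\,d\nu$ is the sum of the real parts of a nonempty subfamily of the eigenvalues of $A(\theta)$ on $\R^n/\mathcal W$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The maximum exists because $v$ is continuous. Let $\nu$ project to $\pi$. By the multiplicative ergodic theorem \cite{Arnold}, for $\pi$-almost every $\theta$ the volume in any subspace $U$ grows under the adjoint equation at a rate that is a sum of $\dim U$ of the numbers $-\lambda_j(\pi)$. By (\ref{vol}) and Birkhoff's theorem, $\int v\,d\nu\leq H$. Conversely, if $\pi$ has a positive exponent, let $U(\theta)$ be the sum of the Oseledets spaces of the adjoint equation with negative exponents. The image $\nu$ of $\pi$ under $\theta\mapsto(\theta,U(\theta))$ is ergodic, and $\int v\,d\nu$ is the sum of the positive $\lambda_j(\pi)$.

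(b) On the support of $\nu$ we have $Z(t)'B(\theta_t)\equiv0$. Hence $Z(t)'\Phi_F(t)=Z(0)'$, where the transition matrix $\Phi_F$ of $A+BF$ satisfies $\|\Phi_F(t)\|\leq ce^{-at}$. This gives $1\leq(ce^{-at})^{2\dim U}\det Z(t)'Z(t)$. Now use (\ref{vol}).

(c) The exterior product of the columns of $Z$ solves a constant linear equation. Its eigenvalues are sums of $\dim U$ eigenvalues of $-A(\theta)'$ on $\mathcal W^\perp$, and the growth rate is the real part of one of these sums. Again use (\ref{vol}).
\end{IEEEproof}

\subsection{Cyclic decomposition}
Fix $\theta\in\Theta_0$, and let $\mathcal M$ be the quotient of $\R^n$ by the asymptotically stable subspace of $A=A(\theta)$. The system induced on $\mathcal M$ is controllable. Let $\alpha_1,\dots,\alpha_{k(\theta)}$ be its invariant factors, that is, the characteristic polynomials of its cyclic blocks \cite{Wonham}. Here $\alpha_{j+1}$ divides $\alpha_j$, and we put $\alpha_j=1$ for $j>k(\theta)$. The sum $H_j(\theta)$ of the roots of $\alpha_j$ is the entropy of the $j$th cyclic subsystem, and $H_1(\theta)\geq H_2(\theta)\geq\dots\geq0$.

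For a family of $j$ vectors $r\in\R^m$, let $\mathcal N\subset\mathcal M$ be the subspace reachable through the corresponding vectors $Br$. Call the family \emph{full} if the characteristic polynomial of $A$ on $\mathcal N$ is $\alpha_1\cdots\alpha_j$. Call it \emph{general} if all its subfamilies are full.

\begin{lemma}\label{lem:cyc}
(a) For any $j$ vectors, the characteristic polynomial on $\mathcal N$ divides $\alpha_1\cdots\alpha_j$.

(b) For each integer $\kappa\geq0$, the matrices in $\R^{m\times l}$ that have no general family of at least $l-\kappa$ columns form a semialgebraic set of codimension at least $\kappa+1$.
\end{lemma}

\begin{IEEEproof}
We use two standard facts about torsion modules over the polynomial ring. A module with $j$ generators has at most $j$ nontrivial invariant factors. The $i$th invariant factor of a submodule divides the $i$th invariant factor of the module. Together they give (a).

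For (b), take a full family of $j$ vectors, and let $\beta$ be the minimal polynomial of $A$ on $\mathcal M/\mathcal N$. The submodule $\beta(A)\mathcal M$ lies in $\mathcal N$ and has invariant factors $\alpha_i/\gcd(\alpha_i,\beta)$. At most $j$ of these are nontrivial, so $\alpha_{j+1}$ divides $\beta$. For each proper divisor $\beta_0$ of $\beta$, controllability shows that the $r$ with $\beta_0(A)Br\in\mathcal N$ form a proper subspace. Adding any $r$ outside these subspaces multiplies the characteristic polynomial on $\mathcal N$ by $\beta$. By (a), the enlarged family is full.

In particular, a family is full if and only if $\dim\mathcal N$ is as large as $j$ vectors allow. By the Tarski--Seidenberg theorem, this is a semialgebraic condition on $A$, $B$ and the family jointly.

Now scan the columns in order, and keep a column if the kept family remains general. Given the earlier columns, a rejected column lies in a finite union of proper subspaces. So each pattern with more than $\kappa$ rejections occurs on a set of codimension at least $\kappa+1$.
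\end{IEEEproof}

\subsection{Majorization}
For $y,z\in\R^l$ with nonincreasing entries, $y\prec^wz$ means that $\sum_{i\geq j}y_i>\sum_{i\geq j}z_i$ for $j=1,\dots,l$. This is strict weak majorization from above \cite{MOA,CWQ}. Empty sums are zero throughout.

When $\Theta_0$ is finite, put
\begin{align*}
k=\max_{\theta\in\Theta_0}k(\theta),\qquad\Lambda_1=H,\qquad\Lambda_j=\max_{\theta\in\Theta_0}\sum_{i\geq j}H_i(\theta)\quad(j\geq2),
\end{align*}
where these maxima are zero if $\Theta_0$ is empty. The \emph{entropy vector} of the plant has entries $\eta_j=\Lambda_j-\Lambda_{j+1}$. Each sequence of tail sums is convex and nonincreasing, and $H\geq\sum_iH_i(\theta)$. Hence $(\Lambda_j)$ is convex and nonincreasing. Therefore $\eta_1\geq\eta_2\geq\dots\geq0$ and $\sum_j\eta_j=H$.

\subsection{A covariance inequality}
For a function $Y$ on $\Theta$, let $\dot Y$ be its derivative along the flow. Put $A_K=A+\sum_ib_iK_i$. We call the inequality
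\begin{align}
\dot Y>\mathcal L(Y):=A_KY+YA_K'+\sum_{i=1}^l\frac{K_iYK_i'}{2\C_i}\,b_ib_i'\label{cov}
\end{align}
\emph{feasible} if it holds on $\Theta$ for some continuous $K_i$ and some $Y>0$ with $Y$ and $\dot Y$ continuous.

\begin{lemma}\label{lem:cov}
In both the fading and the AWGN model, the plant can be stabilized with a given decoder if and only if (\ref{cov}) is feasible.
\end{lemma}

\begin{IEEEproof}
\emph{Necessity.} Take $x_0=\delta\xi_0$ and let $\delta\to0$. The coefficients of the equation for $x/\delta$ converge locally uniformly, with uniform local Lipschitz constants, to those of
\begin{align}
d\xi&=A_K\xi\,dt+\textstyle\sum_i(\sigma_i/\mu_i)\,b_iK_i\xi\,dw_i&&\text{(fading)},\label{linfad}\\
d\xi&=A_K\xi\,dt+\textstyle\sum_ig_i\sqrt{N_i}\,b_i\,dw_i&&\text{(AWGN)}.\label{linawgn}
\end{align}
Hence $x/\delta\to\xi$ and $\tau\to\infty$ in probability, and Fatou's lemma transfers the moment bounds to $\xi$.

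The second moment of (\ref{linfad}) obeys $\dot\Sigma=\mathcal L(\Sigma)$. This equation preserves the semidefinite order, and it is uniformly exponentially stable by (\ref{deffad}). The solution of $\dot Y=\mathcal L(Y)+I$ that is bounded for all time then satisfies (\ref{cov}).

For (\ref{linawgn}), letting $|\xi_0|\to\infty$ shows that $A_K$ is uniformly exponentially stable. Starting from zero in the remote past shows that the steady-state covariance $Y_0$ satisfies $K_iY_0K_i'\leq g_i^2\bar P_i$. Let $Y$ be the bounded solution of
\[
\dot Y=A_KY+YA_K'+\sum_iN_ig_i^2b_ib_i'+\gamma I.
\]
For small $\gamma>0$ we have $K_iYK_i'\leq g_i^2P_i=2\C_iN_ig_i^2$, which gives (\ref{cov}).

\emph{Sufficiency.} For small $\gamma>0$, $e^{-\gamma t}Y(\theta_t)$ is a supersolution of $\dot\Sigma=\mathcal L(\Sigma)$. So (\ref{linfad}) is uniformly exponentially stable in mean square. The positive definite quadratic form $V(\theta,\xi_0)=\E\int_0^\infty|\xi|^2dt$ has generator $-|\xi|^2$. In the nonlinear fading loop its generator is $-|x|^2+O(|x|^3)$, which is at most $-aV$ in a small ball. It\^o's formula gives (\ref{deffad}).

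In the AWGN model, put $g_i^2=(K_iYK_i'+\gamma)/P_i$. For small $\gamma>0$,
\[
\dot Y>A_KY+YA_K'+\sum_iN_ig_i^2b_ib_i'.
\]
So $A_K$ is uniformly exponentially stable, and for deterministic $\xi_0$ the solution of (\ref{linawgn}) satisfies
\begin{align}
\operatorname{Cov}\xi(t)\leq Y(\theta_t),\qquad\operatorname{Var}\big(K_i\xi(t)/g_i\big)\leq\tilde P_i\label{margin}
\end{align}
with constants $\tilde P_i<P_i$. In the nonlinear loop, $V=x'Y^{-1}x$ has generator at most $-aV+c\delta^2$ in a small ball. It\^o's formula gives both bounds in (\ref{defawgn}), the first with constants independent of $\rho$.

For the power, let $x_0=\xi_0=0$, and continue $x$ after $\tau$ by the linearized equation. Then $x-\delta\xi$ solves the stable equation with matrix $A_K$, forced before $\tau$ by a drift $O(\rho|x|)$ and a diffusion $O(\rho\delta)$. Thus $\E|x-\delta\xi|^2=O(\rho^2\delta^2)$ uniformly in time. By (\ref{margin}), the power constraints hold for small $\rho$.
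\end{IEEEproof}

\section{Networked Stabilizability with a Given Decoder}
Fix a continuous decoder. Let $\chi_i(\theta,U)=1$ if $\Pi_Ub_i(\theta)\neq0$, and $\chi_i(\theta,U)=0$ otherwise. In the demand/supply language of \cite{CWQ}, the quotient $\R^n/U^\perp$ demands capacity at the rate $v$, and subchannel $i$ supplies $\C_i$ whenever $\chi_i=1$. The next lemma is the central step. It says that a balance on average is all that is needed, however weak the coupling $\Pi_Ub_i$ may be.

\begin{lemma}\label{lem:key}
The inequality (\ref{cov}) is feasible if and only if
\begin{align}
\int v\,d\nu<\sum_{i=1}^l\C_i\int\chi_i\,d\nu\qquad\text{for every ergodic measure $\nu$ on $\G$.}\label{erg}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $z_i=Z'b_i$, so that $\chi_i=1$ exactly when $z_i\neq0$.

\emph{Necessity.} Choose $\gamma>0$ with $\dot Y\geq\mathcal L(Y)+\gamma Y$. Put $M=Z'YZ$ and $\zeta_i=[(K_iYK_i')(z_i'M^{-1}z_i)]^{1/2}$. The Cauchy--Schwarz inequality gives $|K_iYZM^{-1}z_i|\leq\zeta_i$. Since $\dot M=Z'(\dot Y-AY-YA')Z$,
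\begin{align*}
\frac{d}{dt}\log\det M\geq\gamma+\sum_i\Big(\frac{\zeta_i^2}{2\C_i}-2\zeta_i\Big)\geq\gamma-2\sum_i\C_i\chi_i.
\end{align*}
The difference $\log\det M-\log\det Z'Z$ is bounded. Integrating over time and over $\nu$, and using (\ref{vol}), gives (\ref{erg}).

\emph{Sufficiency.} For $\epsilon>0$, consider along $\theta_t$ the Riccati equation
\begin{align}
\dot X+A'X+XA=\sum_i2\C_i\frac{Xb_ib_i'X}{\epsilon+b_i'Xb_i}.\label{ric}
\end{align}
For $X\geq0$ the right side lies between $0$ and $2\C X$. Hence $W(t)=\Phi(t,\theta)'X(t)\Phi(t,\theta)$ satisfies
\begin{align}
W(t_1)\leq W(t_2)\leq e^{2\C(t_2-t_1)}W(t_1),\qquad t_1\leq t_2.\label{sand}
\end{align}
So the solution $X(t;T,\theta)$ with $X(T;T,\theta)=I$ exists and is positive definite for all $t$. We claim that, for some $T>0$ and $\epsilon>0$,
\begin{align}
X(0;T,\theta)<I\qquad\text{for all }\theta\in\Theta.\label{claim}
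\end{align}

\emph{Step 1: a stationary limit.} Suppose not. For every positive integer $T$ there is then a solution $X_T$ along some reference $\theta^T$, with $\epsilon=e^{-T^2}$, $X_T(T)=I$ and $\tr X_T(0)\geq1$. By (\ref{ric}), $\log\tr X_T$ has a Lipschitz constant $L$ that does not depend on $T$. In particular,
\begin{align}
e^{-T^2}/\tr X_T(t)\to0\quad\text{as $T\to\infty$, uniformly for }0\leq t\leq T.\label{small}
\end{align}
Let $\Omega$ be the set of pairs $\omega=(\theta,X)$, where $\theta\in\Theta$ and $X$ is a continuous positive semidefinite function on $\R$ that satisfies $\tr X(0)=1$ and (\ref{sand}). By the Arzel\`a--Ascoli theorem, $\Omega$ is compact and metrizable under locally uniform convergence. It carries the continuous flow
\[
\Psi_t(\theta,X)=\big(\theta_t,\;X(t+\cdot)/\tr X(t)\big).
\]
Put $\omega_T=(\theta^T,X_T/\tr X_T(0))$, and let $\mathfrak m_T$ be the law of $\Psi_t\omega_T$ for $t$ uniform on $[0,T]$. A subsequence converges weakly to a $\Psi$-invariant probability measure $\mathfrak m$. For the continuous function $\varphi(\omega)=\log\tr X(1)$,
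\[
\int\varphi\,d\mathfrak m_T=\frac1T\Big(\int_T^{T+1}-\int_0^1\Big)\log\tr X_T(t)\,dt\leq\frac{\log n+2L}{T}.
\]
Therefore $\int\varphi\,d\mathfrak m\leq0$.

\emph{Step 2: a contradiction.} For $\omega\in\Omega$, let $U$ be the range of $X(0)$. By (\ref{sand}), the kernel of $W(t)$ is constant. So $X=ZMZ'$ with $M>0$ locally Lipschitz, and the range of $X(t)$ is $U_t$. The Borel map $\omega\mapsto(\theta,U)$ therefore sends $\mathfrak m$ to an invariant measure $\bar\nu$ on $\G$.

Each $\omega$ in the support of $\mathfrak m$ is a limit of points $\Psi_t\omega_T$ with $0\leq t\leq T$ and $T\to\infty$. These points solve (\ref{ric}) with $\epsilon$ replaced by the quantity in (\ref{small}). The $i$th term on the right of (\ref{ric}) is positive semidefinite, and it converges at all times where the limit has $b_i'Xb_i>0$. Fatou's lemma, applied to the increments of the quadratic form $W$, gives for almost all $t$
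\begin{align*}
\dot M\geq\sum_{i:\,z_i\neq0}2\C_i\frac{Mz_iz_i'M}{z_i'Mz_i},\qquad\text{and so}\qquad\frac d{dt}\log\det M\geq2\sum_i\C_i\chi_i.
\end{align*}
Let $\psi(\omega)$ be the mean of the logarithms of the nonzero eigenvalues of $X(0)$. The product of the nonzero eigenvalues of $X(t)$ is $\det M\det Z'Z$. Hence, on the support of $\mathfrak m$,
\begin{align}
\psi\circ\Psi_1-\psi+\varphi\geq\frac{2}{\dim U}\int_0^1\Big(\sum_i\C_i\chi_i-v\Big)(\theta_t,U_t)\,dt.\label{cob}
\end{align}
The function $\psi$ is finite, nonpositive and Borel, and $\psi\circ\Psi_1-\psi$ is bounded by (\ref{sand}) and (\ref{vol}). This difference has integral zero: the statement holds for $\max\{\psi,-c\}$ by invariance, and dominated convergence applies as $c\to\infty$. Integrating (\ref{cob}) gives
\[
0\geq\int\frac{\sum_i\C_i\chi_i-v}{\dim U}\,d\bar\nu.
\]
On each ergodic component of $\bar\nu$, however, $\dim U$ is constant and the integral is positive by (\ref{erg}). This contradiction proves (\ref{claim}).

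\emph{Step 3: a continuous solution.} The inverse $Y(t;T,\theta)=X(t;T,\theta)^{-1}$ solves
\[
\dot Y=\mathcal R(Y):=AY+YA'-\sum_i\frac{2\C_i\,b_ib_i'}{\epsilon+b_i'Y^{-1}b_i}.
\]
The map $\mathcal R$ is convex in the semidefinite order, because
\[
(\epsilon+b'Y^{-1}b)^{-1}=\min_z\big\{z'Yz+(1-b'z)^2/\epsilon\big\}
\]
is concave in $Y$. Put $\bar Y(\theta)=\frac1T\int_0^TY(0;t',\theta)\,dt'$. Then $\bar Y(\theta_t)=\frac1T\int_t^{t+T}Y(t;t',\theta)\,dt'$. By (\ref{claim}) and Jensen's inequality,
\[
\dot{\bar Y}=\frac{Y(0;T,\theta)-I}{T}+\frac1T\int_0^T\mathcal R\big(Y(0;t',\theta)\big)\,dt'>\mathcal R(\bar Y).
\]
Both $\bar Y$ and $\dot{\bar Y}$ are continuous. Finally, set
\begin{align}
K_i=-\frac{2\C_i\,b_i'\bar Y^{-1}}{\epsilon+b_i'\bar Y^{-1}b_i}.\label{gain}
\end{align}
Substitution gives $\mathcal L(\bar Y)\leq\mathcal R(\bar Y)$, so (\ref{cov}) holds.
\end{IEEEproof}

The next lemma turns the AWGN design into a digital code.

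\begin{lemma}\label{lem:dig}
If (\ref{cov}) is feasible, the plant can be stabilized over digital subchannels with the same decoder and the same capacities.
\end{lemma}

\begin{IEEEproof}
Take the AWGN design from Lemma \ref{lem:cov} with $N_i=1$ and $P_i=2\C_i$. Choose $c_i$ with $\tilde P_i/2<c_i<\C_i$, and $\varrho>0$ with $\tr Y\leq\varrho^2/1000$ on $\Theta$. Fix $\theta$ and $|\xi_0|\leq\varrho$. All estimates in $T$ below are uniform in these two.

Let $y_1,\dots,y_l$ be independent Wiener processes on $[0,T]$, and define
\[
d\xi=A\xi\,dt+\sum_ig_ib_i\,dy_i,\qquad q_i=K_i\xi/g_i,\qquad L_i=\exp\Big(\int_0^Tq_i\,dy_i-\frac12\int_0^Tq_i^2\,dt\Big).
\]
The $q_i$ are Gaussian, so Novikov's condition holds on short intervals. By Girsanov's theorem, $\prod_iL_i$ is the density of a probability measure $Q$ under which $w_i=y_i-\int q_i\,dt$ are independent Wiener processes. Under $Q$, $\xi$ solves (\ref{linawgn}) and
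\[
\log L_i=\int_0^Tq_i\,dw_i+\frac12\int_0^Tq_i^2\,dt.
\]
By (\ref{margin}) its mean is at most $\tilde P_iT/2+O(1)$. Its variance is $O(T)$, since $q_i$ is Gaussian with bounded mean and exponentially decaying covariance. By Chebyshev's inequality, the event
\[
\mathcal A=\{|\xi(T)|\leq\varrho/8,\ \ L_i\leq e^{c_iT}\text{ for all }i\}
\]
has $Q(\mathcal A)\geq1/2$ for large $T$.

Return to the Wiener measure and put $D=1_{\mathcal A}\prod_iL_i$, so that $1/2\leq\E D\leq1$. For $S\subset\{1,\dots,l\}$, write $y_S=(y_i)_{i\in S}$. The product $\prod_{i\notin S}L_i$ is the terminal value of a positive local martingale starting at one, also when $y_S$ is revealed at time zero. Hence
\begin{align}
\E[D\mid y_S]\leq\exp\Big(T\sum_{i\in S}c_i\Big).\label{marg}
\end{align}
For each $i$, draw a list of $\lceil e^{c_iT}\rceil$ independent Wiener paths. Let $\bar D$ be the average of $D$ over all tuples with one path from each list. The pairs of tuples that agree exactly on $S$ form a fraction at most $\exp(-T\sum_{i\in S}c_i)$ of all pairs. For each such pair, the product of the two values of $D$ has mean $\E[(\E[D\mid y_S])^2]$. Thus (\ref{marg}) gives $\E\bar D^2\leq2^l$, and
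\[
\Pr\{\text{some tuple lies in }\mathcal A\}\geq(\E\bar D)^2/\E\bar D^2\geq2^{-l-2}.
\]

The ball $|\xi_0|\leq\varrho$ has a net of mesh $\varrho/(8\|\Phi(T,\theta)\|)$ with $e^{O(T)}$ points. The law of the lists does not depend on $\xi_0$. By the union bound, some union of $O(T)$ independent draws serves every point of the net. For large $T$, the $i$th combined list has at most $e^{\C_iT}$ members. The contribution of a path $y_i$ to $\xi(T)$ lies almost surely in the range of the reachability Gramian of $b_i$ on $[0,T]$. It can therefore be reproduced by a continuous signal $p_i$.

After division by $\varrho$, we have lists of signals that steer every point of the unit ball into the ball of radius $1/4$ under $\dot\xi=A\xi+\sum_ib_ip_i$. The same lists achieve radius $1/3$ for nearby $\theta$, so finitely many collections of lists serve all of $\Theta$. Multiply the signals by $\delta$ and apply them to (\ref{plant}). The linearization error on $[0,T]$ is $O(\delta^2)$, so $|x(T)|\leq\delta/2$ for small $\delta$. Repeating this with $\delta/2,\delta/4,\dots$ gives (\ref{defdig}).
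\end{IEEEproof}

For $S\subset\{1,\dots,l\}$, the pairs that no subchannel outside $S$ ever influences form the compact invariant set
\[
\G_S=\{(\theta,U):\ b_i(\theta_t)\perp U_t\ \text{ for all }t\in\R\text{ and }i\notin S\}.
\]
Let $h_R(S)$ be the maximum of $\int v\,d\nu$ over the ergodic measures on $\G_S$, or $-\infty$ if $\G_S$ is empty.

\begin{theorem}\label{thm:given}
Suppose that $t\mapsto R(\theta_t)$ is analytic for every $\theta\in\Theta$. In each of the three models, the plant can be stabilized with the decoder $R$ if and only if
\begin{align}
\sum_{i\in S}\C_i>h_R(S)\qquad\text{for all }S\subset\{1,\dots,l\},\text{ including }S=\emptyset.\label{cut}
\end{align}
The condition is necessary for every continuous $R$.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity.} In the fading and AWGN models, Lemmas \ref{lem:cov} and \ref{lem:key} give (\ref{erg}). This implies (\ref{cut}), since $\chi_i=0$ on $\G_S$ for $i\notin S$.

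In the digital model, fix $(\theta,U)\in\G_S$ and a multiple $t$ of $T$. By (\ref{defdig}),
\[
Z(t)'x(t)=Z(0)'x_0+\sum_{i\in S}\int_0^tZ'b_ip_i\,dt'+O(\delta^2).
\]
The sum takes at most $\exp(t\sum_{i\in S}\C_i)$ values. For small $\delta$, the ball of radius $\delta$ in $\R^{\dim U}$ is therefore covered by that many translates of the image under $Z(t)'$ of a ball of radius $2c\delta e^{-at}$. Comparing volumes and using (\ref{vol}),
\[
\int_0^tv\,dt'\leq t\sum_{i\in S}\C_i+(\log2c-at)\dim U.
\]
Letting $t\to\infty$ gives $h_R(S)\leq\sum_{i\in S}\C_i-a$.

\emph{Sufficiency.} Along each trajectory in $\G$, the function $Z'b_i$ is analytic. It vanishes either identically or only at isolated times. For an ergodic $\nu$, one of these alternatives holds almost everywhere. Let $S$ be the set of $i$ for which the second holds. Then $\nu$ is carried by $\G_S$, and $\int\chi_i\,d\nu=1$ for $i\in S$ by invariance and Fubini's theorem. So (\ref{cut}) implies (\ref{erg}), and Lemmas \ref{lem:cov}--\ref{lem:dig} apply.
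\end{IEEEproof}

\section{Networked Stabilizability via MIMO Communication--Finitely Many Equilibria}
We now design the decoder. Theorem \ref{thm:given} asks for an $R$ that makes all the sets $\G_S$ small. A chaotic set $\Theta$ may carry uncountably many ergodic measures, and one decoder has to serve them all. The motion of the reference makes this possible. Along a nonconstant trajectory, a single column $r_i(\theta_t)$ can sweep through all the input directions.

Let $\mathcal P$ be the space of $m\times l$ polynomial matrices in $\theta$ of degree at most some fixed number, which is at least $d+n-1$.

\begin{lemma}\label{lem:move}
Lebesgue-almost every $R\in\mathcal P$ has the following property. If $S\neq\{1,\dots,l\}$, then every ergodic measure $\nu$ on $\G_S$ either lies over a single equilibrium or satisfies $\int v\,d\nu<0$.
\end{lemma}

\begin{IEEEproof}
Consider the pairs $(\theta,z)$ with $\theta$ in an open neighborhood of $\Theta$, $|z|=1$, $s(\theta)\neq0$ and $B(\theta)'z\neq0$. They form a manifold of dimension $d+n-1$. For such a pair and a polynomial column $r$, let $z(t)$ solve $\dot z=-A(\theta_t)'z$ with $z(0)=z$, and put
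\[
y(t)=z(t)'B(\theta_t)r(\theta_t).
\]
The vector $(y(0),\dot y(0),\dots,y^{(d+n-1)}(0))\in\R^{d+n}$ is smooth in $(\theta,z,r)$ and linear in $r$. It is onto as a function of $r$, because the choice $r(\vartheta)=[s(\theta)'(\vartheta-\theta)]^jB(\theta)'z$ gives
\[
y(t)=|s(\theta)|^{2j}\,|B(\theta)'z|^2\,t^j+O(t^{j+1}).
\]
Its zero set is thus a manifold whose dimension is one less than that of the space of columns $r$. The projection of this manifold to that space is a null set. So for almost every $R$, no column gives $y\equiv0$ for any such pair.

Take such an $R$, an index $i\notin S$ and $(\theta,U)\in\G_S$ with $\theta\notin\Theta_0$. Every $z\in U$ gives $y\equiv0$ for the column $r_i$. Hence $\Pi_UB(\theta)=0$. An ergodic measure either lies over one equilibrium or gives no mass to $\Theta_0$. In the second case Lemma \ref{lem:vol}(b) applies.
\end{IEEEproof}

At an equilibrium the columns stand still, and the cyclic structure matters.

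\begin{lemma}\label{lem:rest}
Let $\theta\in\Theta_0$ and $\kappa\geq0$. Suppose that $R(\theta)$ has a general family of at least $l-\kappa$ columns, and that
\begin{align}
\sum_{i\geq j+\kappa}\C_i>\sum_{i\geq j}H_i(\theta),\qquad j=1,\dots,k(\theta).\label{shift}
\end{align}
Then $\int v\,d\nu<\sum_{i\in S}\C_i$ for every $S$ and every ergodic measure $\nu$ on $\G_S$ that lies over $\theta$.
\end{lemma}

\begin{IEEEproof}
Suppose that $j$ columns of the general family have indices outside $S$, so that $|S|\geq l-\kappa-j$. Let $\mathcal W\subset\R^n$ be the subspace reachable through these $j$ columns. Every $(\theta,U)\in\G_S$ has $U\perp\mathcal W$. Since the $j$ columns are full, the eigenvalues on $\R^n/\mathcal W$ with nonnegative real part are the roots of $\alpha_{j+1}\alpha_{j+2}\cdots$. If $j\geq k(\theta)$, there are none, and Lemma \ref{lem:vol}(c) gives $\int v\,d\nu<0$. Otherwise it gives
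\[
\int v\,d\nu\leq\sum_{i>j}H_i(\theta)<\sum_{i>j+\kappa}\C_i\leq\sum_{i\in S}\C_i.
\]
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let the assumptions of Section II hold, and let $\Theta_0$ be finite. In each of the three models, the following are equivalent.
\begin{itemize}
\item[(a)] The plant is stabilizable via MIMO communication.
\item[(b)] $\C>H$, and $\sum_{i\geq j}\C_i>\sum_{i\geq j}H_i(\theta)$ for all $\theta\in\Theta_0$ and $j=1,\dots,k(\theta)$.
\item[(c)] $l\geq k$ and
\begin{align}
\begin{bmatrix}\C_1&\C_2&\cdots&\C_l\end{bmatrix}'\prec^w\begin{bmatrix}\eta_1&\eta_2&\cdots&\eta_l\end{bmatrix}'.\label{maj}
\end{align}
\end{itemize}
Moreover, almost every $R\in\mathcal P$ is universal: the plant can be stabilized with $R$, in all three models, for every capacity vector that satisfies (b).
\end{theorem}

\begin{IEEEproof}
The inequality with $j=k(\theta)$ in (b) forces $l\geq k(\theta)$. When $l\geq k$, the tail sums of $(\eta_1,\dots,\eta_l)$ are $\Lambda_1,\dots,\Lambda_l$. Since the capacities are positive, (b) and (c) are equivalent.

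\emph{Necessity.} Suppose that the plant is stabilized with a continuous decoder $R$. Then (\ref{cut}) holds. Taking $S=\{1,\dots,l\}$ and using Lemma \ref{lem:vol}(a) gives $\C>H$.

Next fix $\theta\in\Theta_0$ and $j\leq k(\theta)$, and put $S=\{j,\dots,l\}$, which is empty if $j>l$. Let $\mathcal N\subset\mathcal M$ be the subspace reachable through the at most $j-1$ other columns of $R(\theta)$. By Lemma \ref{lem:cyc}(a), the characteristic polynomial on $\mathcal M/\mathcal N$ is divisible by $\alpha_j\cdots\alpha_{k(\theta)}$. All its roots have nonnegative real parts. Let $U$ be the orthogonal complement of the preimage of $\mathcal N$ in $\R^n$. Then $U\neq0$, the pair $(\theta,U)$ is a fixed point in $\G_S$, and $v(\theta,U)$ is the trace of $A(\theta)$ on $\mathcal M/\mathcal N$. Hence
\[
\sum_{i\geq j}\C_i>h_R(S)\geq v(\theta,U)\geq\sum_{i\geq j}H_i(\theta).
\]

\emph{Sufficiency.} Each evaluation $R\mapsto R(\theta)$ is a linear map of $\mathcal P$ onto $\R^{m\times l}$. By Lemma \ref{lem:cyc}(b) with $\kappa=0$, almost every $R\in\mathcal P$ has general columns at all the finitely many equilibria. Almost every $R$ also has the property in Lemma \ref{lem:move}. Neither property involves the capacities.

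Take such an $R$, assume (b), and let $\nu$ be ergodic on $\G_S$. If $S=\{1,\dots,l\}$, then $\int v\,d\nu\leq H<\C$. Otherwise $\int v\,d\nu<\sum_{i\in S}\C_i$ by Lemma \ref{lem:move} and by Lemma \ref{lem:rest} with $\kappa=0$. So (\ref{cut}) holds, and Theorem \ref{thm:given} applies.
\end{IEEEproof}

\begin{remark}
In \cite{CWQ}, the encoder is required to be a right inverse of the decoder, up to the mean channel gains. This costs nothing here when $l\geq m$. Choose a universal $R$ close to a constant matrix of full row rank. The gain (\ref{gain}) has the form $K=-\Delta R'B'\bar Y^{-1}$ with $\Delta>0$ diagonal. It is the product of the encoder $\Delta R'(R\Delta R')^{-1}$, which is a right inverse of $R$, and the state feedback $RK$.
\end{remark}

\begin{corollary}\label{cor:sum}
Let $\Theta_0$ be finite. Suppose that $k\leq1$, or that $l\geq k$ and the capacities are equal. Then the plant is stabilizable via MIMO communication if and only if $\C>H$.
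\end{corollary}

\begin{IEEEproof}
In the first case $\eta=(H,0,\dots,0)$. In the second, $\Lambda_j\leq(l-j+1)H/l$ because $\eta$ is nonincreasing. In both cases (\ref{maj}) reduces to $\C>H$.
\end{IEEEproof}

The corollary covers every $\Theta$ without equilibria. Adjoining a harmonic oscillator to the reference generator removes all equilibria and leaves $H$ unchanged. So the constraints beyond $\C>H$ are the price of a decoder that has no clock.

For LTI plants, coding does not lower the least total capacity, since a good allocation among dedicated channels already attains the entropy \cite{QGC,XX}. For nonlinear plants it does.

\begin{corollary}\label{cor:gain}
Let $\Theta_0$ be finite and $l=m$. With a free decoder, the infimum of the feasible total capacities is $H$. With $R=I$ it lies between $H$ and $mH$, and for every $m$ there are plants for which it equals $mH>0$.
\end{corollary}

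\begin{IEEEproof}
Controllability and Lemma \ref{lem:cyc}(a) give $k\leq m$. So $\C_i=\eta_i+\gamma$ is feasible for every $\gamma>0$. For $R=I$, Lemma \ref{lem:vol} gives $h_R(\emptyset)<0$ and $h_R(S)\leq H$, so $\C_i=H+\gamma$ satisfies (\ref{cut}).

For the last claim, take $\Theta=\{1,\dots,m\}$, $s=0$, $G=I$ and $f=A(\theta)x$. Here $A$ is a polynomial with $A(j)=2e_je_j'-I$, and $e_j$ is the $j$th unit vector. Then $H=1$ and $h_R(\{j\})=1$ for every $j$.
\end{IEEEproof}

\section{Networked Stabilizability via MIMO Communication--A Continuum of Equilibria}
Families of set points lead to an infinite $\Theta_0$. Condition (b) of Theorem \ref{thm:main} remains necessary, since that part of the proof did not use finiteness. It need not be sufficient, because good decoders at the individual equilibria may not fit together continuously. The next theorem locates this obstruction and bounds its cost.

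\begin{theorem}\label{thm:cont}
Under the assumptions of Section II, the following hold in each of the three models.
\begin{itemize}
\item[(a)] The plant is stabilizable via MIMO communication if and only if $\C>H$ and it is so stabilizable when the references are restricted to $\Theta_0$.
\item[(b)] Let $\Theta_0$ lie in a compact semianalytic set of dimension $\kappa$ on a neighborhood of which $A$ and $B$ are analytic. If $\C>H$ and (\ref{shift}) holds for all $\theta\in\Theta_0$, then the plant is stabilizable via MIMO communication.
\item[(c)] For every $\kappa\geq1$, there is a plant with $H=1$ for which the condition in (b) is also necessary.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Necessity follows from Theorem \ref{thm:given} and by restriction. Conversely, let $R_0$ work on $\Theta_0$. Trajectories in $\Theta_0$ are constant, so the proof of Theorem \ref{thm:given} shows that (\ref{cov}) is feasible on $\Theta_0$. This strict inequality persists for all decoders uniformly close to $R_0$. By the Weierstrass theorem and Lemma \ref{lem:move}, one of these decoders is a polynomial with the property in that lemma. For it, the measures over equilibria satisfy the bounds in (\ref{cut}) by Lemma \ref{lem:key}. The other measures satisfy them by Lemma \ref{lem:move} and $\C>H$. Theorem \ref{thm:given} applies.

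(b) Let $E$ be the semianalytic set. Let $\Gamma$ be the set of $(\theta,R)\in E\times\mathcal P$ such that $[A(\theta)|B(\theta)]$ is stabilizable and $R(\theta)$ has no general family of at least $l-\kappa$ columns. These are semialgebraic conditions on $A(\theta)$, $B(\theta)$ and $R(\theta)$, so $\Gamma$ is globally subanalytic. The dimension of such a set is at most that of its base plus the largest dimension of a fiber, and projection does not raise it \cite{DM}. By Lemma \ref{lem:cyc}(b),
\[
\dim\Gamma\leq\kappa+(\dim\mathcal P-\kappa-1)<\dim\mathcal P.
\]
So almost every $R\in\mathcal P$ meets the hypothesis of Lemma \ref{lem:rest} at all equilibria. Conclude as in Theorem \ref{thm:main}.

(c) Let $\Theta=\{zz':z\in\R^{\kappa+1},\ |z|=1\}$, an algebraic set of dimension $\kappa$. Take $s=0$ and $\dot x=(2\theta-I)x+u$. At $\theta=zz'$ the only unstable pole is $1$, with direction $z$. The condition in (b) reads $\sum_{i>\kappa}\C_i>1$.

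For any continuous decoder, the map $z\mapsto(z'r_i(zz'))_{i\leq\min\{\kappa,l\}}$ is odd and continuous on the $\kappa$-sphere. By the Borsuk--Ulam theorem it has a zero $z$. Then $(zz',\operatorname{span}z)$ is a fixed point in $\G_S$ for $S=\{\kappa+1,\dots,l\}$, and $v=1$ there. So (\ref{cut}) forces $\sum_{i>\kappa}\C_i>1$.
\end{IEEEproof}

In the plant of part (c), one subchannel of capacity slightly above $1$ suffices at each set point separately. For the whole family, $\kappa$ subchannels do not suffice, however large their capacities.

\section{Example}
Consider the plant
\[
\dot y_i=y_i\big(1-y_i^2-8y_{i+1}^2+4y_{i-1}^2\big)+u_i,\qquad i=1,2,3,
\]
with indices modulo $3$. The Jacobian is $I$ at the origin. It is $\operatorname{diag}\{-2,5,-7\}$ at $e_1$, and a cyclic shift of this at $e_2$ and $e_3$. In the open quadrant $y_1,y_2>0$ of the plane $y_3=0$, the coordinate $y_2$ increases as long as it is below $1$. Hence $y_1\to0$ and $y_2\to1$. So a free motion leads from $e_1$ to $e_2$, and likewise from $e_2$ to $e_3$ and from $e_3$ to $e_1$. Let $\Theta$ consist of these three connections and the three segments from $0$ to $e_i$.

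The only ergodic measures on $\Theta$ sit at the four equilibria. The saddles give $H=5$, and the origin gives $k=3$, $\Lambda_2=2$ and $\Lambda_3=1$. The entropy vector is therefore
\[
\eta=(3,1,1),
\]
which is not the entropy vector of any single equilibrium. By Theorem \ref{thm:main}, the capacities $(1.7,1.7,1.7)$ are feasible. The capacities $(1.6,1.6,1.6)$ fail because of the saddles, and $(10,10,0.9)$ fail because of the origin. With $R=I$, each saddle forces a different capacity to exceed $5$. The total must then exceed $15$, which is the extreme case of Corollary \ref{cor:gain}.

For a chaotic example, take the Lorenz system with parameters $10$, $28$ and $8/3$, with an input in each equation, and let $\Theta$ be its global attractor. Its three equilibria have simple eigenvalues, so $k=1$. The entropy is known to be attained at the origin \cite{MP16}. By Corollary \ref{cor:sum}, any number of subchannels of any one of the three types suffices if and only if
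\[
\C>\tfrac12\big(\sqrt{1201}-11\big)\approx11.83.
\]

\section{Conclusion}
The majorization condition for stabilization via MIMO communication extends to the local stabilization of analytic nonlinear plants along compact invariant sets with finitely many equilibria. The total demand is set by the Lyapunov exponents on the whole set, and the constraints on its distribution are set by the cyclic structure at the equilibria. The condition is the same for AWGN, fading and digital subchannels, and a generic polynomial decoder attains it. Continua of equilibria add a topological cost of at most one subchannel per dimension.

The results are local in the tracking error and assume state feedback in continuous time. Global stabilization is left open, as is an exact condition for a given continuum of equilibria. In discrete time a decoder takes only finitely many values along a periodic orbit, so one expects periodic orbits to impose majorization constraints of their own.

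\end{document}
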